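# Sharp Edge Counts for Cluster Assignment with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges a weakly connected directed graph needs if its automorphism group is to have orbits of prescribed sizes. Sharf and Zelazo introduced this problem to assign clusters in multi-agent networks. They showed that $n+O(q^3)$ edges suffice for $n$ agents in clusters of size at most $q$. We prove that, as $q\to\infty$, the largest necessary excess over $n$ is $(C+o(1))q^3/\log q$, where

$$C=\frac1{3\sqrt3}+\frac5{16}-\frac{\pi^2}{12}+\frac{\zeta(3)}2\approx0.2835 .$$

We also determine the worst case asymptotically for a given number of agents, whenever $q$ and $n/q$ tend to infinity. Finally, we show that the Sharf–Zelazo algorithm, run with an optimal ordering of the clusters, has the larger worst-case constant $1-\pi^2/12+\zeta(3)/6\approx0.3779$.

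## I. Introduction

In cluster agreement, the agents of a network split into groups, and each group settles on a common output. When all agents and all controllers are identical, the grouping has to come from the interaction graph. Every edge of that graph is a link that must be built, so it is natural to ask how many edges a prescribed grouping costs.

Clustering has been related to graph automorphisms [3] and to external equitable partitions [4]. Several works generate networks with a desired symmetry pattern, starting from a quotient graph [5], [7] or from a list of clusters and a target density [6].

The closest work is that of Sharf and Zelazo [1], who prescribe only the sizes of the $k$ orbits. They bound the number of edges from below by a minimum spanning tree and from above by a shortest Hamiltonian path, both weighted by least common multiples. For $n$ agents in clusters of size at most $q$, they deduce the bound $n+O(q^3)$. Their extended paper [2] retains this bound and adds one of order $n^2/k\le nq$. We are not aware of a matching lower bound in terms of $n$ and $q$.

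A related problem in number theory was solved by Erdős, Freud and Hegyvári [8]. They showed that, in the best ordering of $1,\dots,q$, the largest least common multiple of two consecutive terms is asymptotic to $q^2/(4\log q)$. Our problem concerns sums of such weights, and the set of integers is chosen adversarially.

In this work we determine how far the bound $n+O(q^3)$ can be improved. Exactly one logarithm can be saved, and we find the leading constant. More precisely, for $q,n/q\to\infty$, the worst-case excess over $n$ is asymptotic to

$$\Phi\Big(\frac{n\log q}{q^2}\Big)\frac{q^3}{\log q},$$

where $\Phi$ is an explicit function that increases until its argument reaches $\pi^2/12-1/24$ and is constant afterwards. We also find the exact worst-case constant of the path construction of [1], which is about a third larger than the optimal one. These results concern the graph design problem. For first-order linear agents and designs based on equitable partitions, we deduce the same order $q^3/\log q$ in closed loop, with bounds given by the two constants.

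Section II collects the background. Section III states and proves the results, and Section IV concludes.

*Notations.* The letter $p$ denotes a prime, logarithms are natural, $\zeta$ is the Riemann zeta function, and $u_+=\max\{u,0\}$. We write

$$Q=\frac{q^3}{\log q},\qquad I_a=\Big(\frac1{a+1},\frac1a\Big]\quad(a=1,2,\dots).$$

For a finite set $S$ of positive integers, $\sigma(S)$ is the sum of its elements. Give each pair $\{s,t\}\subseteq S$ the weight $\operatorname{lcm}(s,t)$. Then $\tau(S)$ is the least weight of a spanning tree on $S$, and $\kappa(S)$ is the least weight of a Hamiltonian path on $S$.

Directed graphs have no loops or repeated edges. Two opposite edges are allowed, as in the construction of [1]. Theorem 2 is unchanged if they are forbidden.

## II. Orbit Structures in Networked Systems

### A. Graphs with Prescribed Orbit Sizes

In a diffusively coupled network, the controller on an edge $v\to w$ reads the relative output $y_v-y_w$. Its own output is subtracted from the input of $v$ and added to the input of $w$. For homogeneous networks satisfying suitable passivity assumptions, the steady-state output is constant on each orbit of the automorphism group [3]. This motivates the following notion.

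**Definition 1** ([1])**.** A directed graph has *type* $\mathrm{OS}(r_1,\dots,r_k)$ if it is weakly connected and the vertex orbits of its automorphism group have sizes $r_1,\dots,r_k$.

We call $r=(r_1,\dots,r_k)$ a *specification* and always assume $k\ge2$. We write $n=\sum_i r_i$, and we let $e(r)$ be the least number of edges in a graph of type $\mathrm{OS}(r)$.

Identify a cluster of size $s$ with $\mathbb Z_s$. To *link* a cluster of size $s$ to one of size $t$ means to add the $\operatorname{lcm}(s,t)$ edges $(i\bmod s)\to(i\bmod t)$, $i\in\mathbb Z$. Algorithm 1 of [1] orders the clusters, links each to the next, and puts a directed cycle on a smallest cluster unless it is a singleton.

**Theorem 1** ([1, Theorem 2])**.** *For every ordering, this algorithm produces a graph of type $\mathrm{OS}(r)$ whose orbits are the clusters. Moreover, $m(r)\le e(r)\le M(r)$, where*

$$m(r)=\min_{\mathcal T\text{ tree}}\sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j),\qquad M(r)=\min_{\mathcal T\text{ path}}\sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j)+\min_i r_i ,$$

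*and the trees and paths span $\{1,\dots,k\}$.*

### B. Primes and Blocks

By the prime number theorem and partial summation,

$$q^2\sum_{p\le q}f(p/q)=\Big(\int_0^1f(x)\,dx+o(1)\Big)Q. \tag{1}$$

This holds uniformly over functions $f$ whose supremum norm and total variation are bounded by a fixed constant.

Split a set $S\subseteq\{1,\dots,q\}$ into *blocks* according to the largest prime factor $P^+(s)$ of its elements. The number $1$, if present, forms its own block. This grouping is a standard device in problems like that of [8].

**Proposition 1.** *Arrange each block of $S$ as a path, in any order. The total weight of these paths is $o(Q)$, uniformly in $S$.*

*Proof.* Two elements of the block of $p$ have least common multiple at most $q^2/p$. It therefore suffices to show that $\sum_{2\le s\le q}1/P^+(s)=o(q/\log q)$.

Put $w=\log q\sqrt{\log\log q}$. The terms with $P^+(s)>w$ contribute at most $q/w$. For the others we use Erdős's argument [10]. There are $o(\log q)$ primes up to $w$, and every integer is a square times a squarefree number. Hence at most $\sqrt q\,2^{o(\log q)}=q^{1/2+o(1)}$ terms remain. ∎

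For a fixed integer $A\geq1$, call the block of $p$ *large* if $p>q/(A+1)$. Then $p/q\in I_a$ for some $a\le A$, and every element of the block is $bp$ with *multiplier* $b\le a$. The number of other blocks is at most $(1/A+o(1))q/\log q$. Since every weight is at most $q^2$, attaching all of them to a tree or a path costs at most $(1/A+o(1))Q$.

## III. Cluster Assignment with Bounded Cluster Sizes

We now turn to the extremal question behind the bound $n+O(q^3)$.

**Problem 1.** For $n>q$, determine $E(n,q)$, the maximum of $e(r)$ over all specifications with $n$ agents and all sizes at most $q$.

To state the answer, define for $\theta\in[0,1]$ and $a\ge1$

$$s_a=s_a(\theta)=\min\Big\{1,\ \max\Big\{\frac a{a+1},\ \frac{a\theta+\sqrt{a^2\theta^2+3}}3\Big\}\Big\},$$

$$\Lambda(\theta)=\sum_{a\ge1}\frac{1-s_a^2}{2a},\qquad W(\theta)=\sum_{a\ge1}\frac{s_a(1-s_a^2)}{2a^2}.$$

Both series converge uniformly, since $1-s_a^2\le2/(a+1)$. The numbers $s_a$ lie in $[1/\sqrt3,1]$ and are nondecreasing in both $a$ and $\theta$. Also, $s_1$ is strictly increasing in $\theta$. Hence $\Lambda$ and $W$ are continuous and strictly decreasing, and both vanish at $\theta=1$.

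At $\theta=0$ we have $s_1=1/\sqrt3$ and $s_a=a/(a+1)$ for $a\ge2$. This gives

$$\lambda^*:=\Lambda(0)=\frac13+\frac12\sum_{a\ge2}\Big(\frac1{a(a+1)}+\frac1{(a+1)^2}\Big)=\frac{\pi^2}{12}-\frac1{24},$$

$$\begin{aligned}C:=W(0)&=\frac1{3\sqrt3}+\frac12\sum_{a\ge2}\Big(\frac1{a(a+1)}-\frac1{(a+1)^2}+\frac1{(a+1)^3}\Big)\\&=\frac1{3\sqrt3}+\frac5{16}-\frac{\pi^2}{12}+\frac{\zeta(3)}2 .\end{aligned}$$

Define $\Phi$ by $\Phi(\Lambda(\theta))=W(\theta)$ on $[0,\lambda^*]$, and by $\Phi=C$ on $[\lambda^*,\infty]$. It is continuous, and strictly increasing on $[0,\lambda^*]$. For $\theta\ge1/2$ only the term $a=1$ survives, so

$$\Phi(\lambda)=\lambda\sqrt{1-2\lambda}\qquad\text{for }0\le\lambda\le(11-\sqrt{13})/36. \tag{2}$$

**Theorem 2.** *Let $q\to\infty$.*

*i) The maximum of $e(r)-n$ over all specifications with sizes at most $q$ is $(C+o(1))\,q^3/\log q$.*

*ii) If also $n/q\to\infty$, then*

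$$E(n,q)=n+(1+o(1))\,\Phi\Big(\frac{n\log q}{q^2}\Big)\frac{q^3}{\log q}.$$

The proof uses three lemmas. The first reduces the problem to spanning trees on the set of distinct sizes. Linking clusters along a tree can create unwanted symmetries [1, Remark 1], but removing them costs little.

**Lemma 1.** *If $S$ is the set of distinct sizes in $r$, then*

$$|e(r)-n-\tau(S)|\le\sigma(S)\le\min\{n,(\max S)^2\}.$$

*Proof.* The second inequality is immediate. For the first, recall that by Kruskal's algorithm a minimum spanning tree has weight $\int_0^\infty(c(t)-1)\,dt$, where $c(t)$ counts the components formed by the edges of weight at most $t$. All clusters of size $s$ are isolated when $t<s$, and they lie in one component when $t\ge s$. Each repetition of $s$ therefore adds exactly $s$ to the integral, so

$$m(r)=\tau(S)+n-\sigma(S). \tag{3}$$

By Theorem 1, it remains to build a graph of type $\mathrm{OS}(r)$ with at most $m(r)+2\sigma(S)$ edges. We do this in three steps.

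I) For each $s\in S$, link the clusters of size $s$ into a directed chain. Root a minimum spanning tree of $S$ at $\min S$. Whenever $s$ is the parent of $t$, link the last cluster of the chain of $s$ to the first cluster of the chain of $t$. The clusters now form a rooted tree, and $m(r)$ edges have been used.

II) For each $s\in S$ with $s\ge3$, add the cycle $i\to i+1$ on the first cluster of its chain, and call this cluster *marked*.

III) If $\min S=2$, choose one child of the root cluster and add all missing edges from the root cluster to that child.

Steps II and III each add at most $\sigma(S)$ edges, and no opposite edges are created. The root cluster lies in one weak component, and every vertex can be reached from it. Thus the graph is weakly connected. The simultaneous shift $i\mapsto i+1$ is an automorphism, so each cluster lies in one orbit.

We show that each cluster is invariant under all automorphisms. The marked clusters are exactly the strong components with more than one vertex. Their sizes are distinct, so each is invariant. The root cluster is either marked or equal to the set of vertices of in-degree zero, so it is invariant as well.

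Every cluster has at most one unmarked child. Indeed, a cluster that is not last in its chain has only one child, while the children of a last cluster start chains of distinct sizes greater than $1$. The unmarked child consists of those out-neighbors of the parent that lie in no marked cluster. Invariance now follows by induction from the root. ∎

Next we bound $\tau(S)$ from above. Our tree will join the large blocks by one star for each multiplier. The difficulty is that the adversary chooses which multiplier goes with which prime. We decouple these choices by Lagrangian relaxation: the parameter $\theta$ is a price for using an agent, and a function $\phi(p/q)$ sets the price for using the prime $p$.

**Lemma 2.** *For each $\theta\in[0,1)$ there is a function $\phi:(0,1]\to[0,1]$ of bounded variation such that, for all integers $a\ge1$ and all $y\in(0,1/a]$,*

$$\int_{I_a}\phi(x)\,x\,dx+\int_y^{1/a}\big(a(y-\theta)-\phi(x)\big)_+\,x\,dx\le\frac{(s_a-a\theta)(1-s_a^2)}{2a^2}. \tag{4}$$

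*Proof.* For $0<x<1$ put

$$\rho(x)=\frac1{2(1-x)}-\frac{1-x}2,\qquad \phi_0(x)=\Big(\frac1x-1\Big)(x-\theta)-\rho(x),\qquad \phi=(\phi_0)_+ ,$$

and set $\phi(1)=0$. The function $\rho$ is increasing and convex, and $\rho(x)\ge x$. The function $\phi_0$ is concave, is at most $1$, and tends to $-\infty$ as $x\to1$. Hence $\phi$ is continuous and of bounded variation. It vanishes on $(0,\theta]$.

If $a\theta\ge1$, both sides of (4) are zero. Assume $a\theta<1$, put $z=1/(a+1)$, and let $F(y)$ be the second integral in (4). We look for the maximum of $F$. Since $F(y)=0$ for $y\le\theta$, two ranges remain.

*The range $\max\{z,\theta\}\le y\le1/a$.* For $y\le x<1/a$ we have $1/x-1\le a$ and $a(x-y)\le a(1/a-z)=z\le x$. Therefore

$$\phi_0(x)\le a(x-\theta)-x\le a(y-\theta).$$

As $y\geq\theta$, we get $\phi(x)\le a(y-\theta)$. So the positive part in $F$ can be dropped:

$$F(y)=\frac a2(y-\theta)\Big(\frac1{a^2}-y^2\Big)-\int_y^{1/a}\phi(x)\,x\,dx. \tag{5}$$

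Differentiating gives

$$F'(y)=y\big(\phi(y)-g(a,y)\big),\qquad\text{where}\quad g(b,y)=b\Big(\frac{3y}2-\theta\Big)-\frac1{2by}.$$

We have $\phi_0(y)=g(1/y-1,y)$, and $g(b,y)$ increases with $b>0$ when $y\ge\theta$. Hence $0\le\phi(y)\le g(a,y)_+$ on this range.

The function $g(a,\cdot)$ is increasing, and its zero is

$$\eta=\frac{\theta+\sqrt{\theta^2+3/a^2}}3\in(\theta,1/a).$$

Within the range, we thus have $\phi(y)=0$ and $F'(y)\ge0$ for $y\le\eta$, while $F'(y)\le0$ for $y\ge\eta$. The maximum is attained at $y^*=\max\{z,\eta\}=s_a/a$, and $\phi$ vanishes on $(z,y^*)$. By (5), equality holds in (4) at $y=y^*$.

*The range $\theta<y<z$.* We show that $F(y)\le F(z)$. For $\theta<x\le x'<1$ with $x'\ge z$,

$$\phi_0(x')-\phi_0(x)\le(x'-x)\Big(\frac\theta{xx'}-1\Big)\le a(x'-x).$$

Taking positive parts preserves this bound, so

$$\phi(x')-\phi(x)\le a(x'-x). \tag{6}$$

Put $h=a(z-\theta)$, $d=a(z-y)$ and $D=h-\phi(z)$. By the first range, $\phi\le h$ on $[z,1/a]$. Also $0\le D\le h-\phi_0(z)=\rho(z)$. We can write

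$$F(z)-F(y)=\int_z^{1/a}\min\{h-\phi(x),d\}\,x\,dx-\int_y^z\big(h-d-\phi(x)\big)_+\,x\,dx. \tag{7}$$

On $[y,z]$, inequality (6) gives $h-d-\phi(x)\le D-a(x-y)$. The second integral in (7) is therefore at most

$$\frac za\int_0^d(D-u)_+\,du .$$

In the first integral, substitute $v=a(x^2-z^2)/(2z)$. Then $x\,dx=(z/a)\,dv$ and $v\ge a(x-z)$, so (6) gives $h-\phi(x)\ge(D-v)_+$. Since $az=1-z$, the variable $v$ runs from $0$ to $\rho(z)\ge D$. The first integral is therefore at least

$$\frac za\int_0^D\min\{D-v,d\}\,dv .$$

These two bounds are equal: each is $z/a$ times the area of $\{(u,v):u,v\ge0,\ u\le d,\ u+v\le D\}$. Hence $F(y)\le F(z)$. ∎

The third lemma supplies the hard specifications.

**Lemma 3.** *Fix $t_1\le\dots\le t_A\le1$ with $t_a\ge a/(a+1)$, and let*

$$H\subseteq\{ap:\ 1\le a\le A,\ t_aq<ap\le q\}.$$

*Suppose that $q\to\infty$ and $(n-\sigma(H))/q\to\infty$. Then there is a specification with $n$ agents and sizes at most $q$ whose set of sizes $S$ satisfies*

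$$\tau(S)\ge(1-o(1))\,q\sum_{ap\in H}t_a\,p-2q^2 .$$

*Proof.* If $ap\in H$, then $p/q\in I_a$. So each $p$ occurs with only one multiplier, and $p>\sqrt q>A$ for large $q$. Distinct elements $ap,bp'$ of $H$ thus have least common multiple $\operatorname{lcm}(a,b)pp'$.

If $a$ divides $b$, this equals $bp'p\ge t_bqp\ge t_aqp$. Otherwise it is at least $2bp'p\ge2t_bqp\ge qp$. In both cases it is at least $t_aqp$.

Take one cluster of each size in $H$. Split the remaining $R=n-\sigma(H)$ agents into $\lceil R/q\rceil$ clusters whose sizes differ by at most one. This introduces at most two *filler* sizes, each at most $q$ and equal to $(1-o(1))q$.

Each filler size has at most one prime factor above $\sqrt q$. Hence, for all but at most two elements $ap\in H$, the prime $p$ divides no filler size. Every edge at such an element has weight at least $(1-o(1))t_aqp$. Root any spanning tree of $S$ at a filler size, and sum the weights of the edges from these elements to their parents. The omitted terms total at most $2q^2$. ∎

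*Proof of Theorem 2.* We first show that, for each fixed $\theta\in[0,1)$ and uniformly in $S\subseteq\{1,\dots,q\}$,

$$\tau(S)\le\theta q\,\sigma(S)+\big(W(\theta)-\theta\Lambda(\theta)+o(1)\big)Q. \tag{8}$$

Fix $A$ and choose one representative from each large block. Let $\mathcal P_a$ be the set of primes $p$ whose representative is $ap$. Put $y_a=(\min\mathcal P_a)/q$, or $y_a=1/a$ if $\mathcal P_a$ is empty.

Join the representatives with multiplier $a$ by a star centered at the smallest one. The edge to $ap$ has weight at most $ay_aqp$. Joining the stars to one another costs at most $Aq^2$. Now add the paths inside the blocks and attach the other blocks, as in Section II-B. Since $\sigma(S)\ge\sum_a\sum_{p\in\mathcal P_a}ap$, we obtain

$$\tau(S)-\theta q\,\sigma(S)\le q^2\sum_{a\le A}\sum_{p\in\mathcal P_a}a(y_a-\theta)\frac pq+\Big(\frac1A+o(1)\Big)Q.$$

In each term, use

$$a(y_a-\theta)\le\phi(p/q)+\big(a(y_a-\theta)-\phi(p/q)\big)_+ .$$

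The sets $\mathcal P_a$ are disjoint, and $p/q\in[y_a,1/a]$ for $p\in\mathcal P_a$. By (1), the double sum times $q^2$ is at most

$$\Big(\int_0^1\phi(x)\,x\,dx+\sum_{a\le A}\int_{y_a}^{1/a}\big(a(y_a-\theta)-\phi(x)\big)_+x\,dx+o(1)\Big)Q.$$

Summing (4) over all $a\geq1$ bounds this by $(W(\theta)-\theta\Lambda(\theta)+o(1))Q$. As $A$ is arbitrary, (8) follows.

We now prove ii). Put $\lambda=n\log q/q^2$, so that $nq=\lambda Q$. By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$.

Suppose first that $\lambda_0>0$. The error in Lemma 1 is at most $q^2=o(Q)$, so it suffices to estimate the largest possible $\tau(S)$. Choose $\theta\in[0,1)$ with $\Lambda(\theta)=\min\{\lambda_0,\lambda^*\}$. Then $W(\theta)=\Phi(\lambda_0)>0$. Either $\theta=0$, or $q\,\sigma(S)\le nq=(\Lambda(\theta)+o(1))Q$. In both cases, (8) gives $\tau(S)\le(W(\theta)+o(1))Q$.

For the matching lower bound, fix $A$ and $\delta\in(0,1/2)$. Put $t_a=(1-\delta)s_a+\delta$, and let $H$ be the full set in Lemma 3. By (1),

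$$\sigma(H)=\Big(\sum_{a\le A}\frac{1-t_a^2}{2a}+o(1)\Big)\frac{q^2}{\log q}.$$

Since $t_a\geq s_a$ and $t_1>s_1$, this sum is strictly less than $\Lambda(\theta)\le\lambda_0$. Thus $(n-\sigma(H))/q\to\infty$. Lemma 3 and (1) give a specification with

$$\tau(S)\ge\Big(\sum_{a\le A}\frac{t_a(1-t_a^2)}{2a^2}-o(1)\Big)Q.$$

The sum tends to $W(\theta)$ as $\delta\to0$ and $A\to\infty$.

Suppose next that $\lambda_0=0$. By (2), $\Phi(\lambda)Q\sim nq$. The error in Lemma 1 is at most $n=o(nq)$, and any star shows that $\tau(S)\le q\,\sigma(S)\le nq$.

For the lower bound, take $A=1$ and $t_1=1-\delta$. The primes in $((1-\delta)q,q]$ have sum of order $q^2/\log q$, which eventually exceeds $n$. Adding them one at a time, we find a set $H$ of these primes with

$$\sqrt{nq}\le n-\sigma(H)<\sqrt{nq}+q .$$

Since $n/q\to\infty$, Lemma 3 applies and $\sigma(H)\sim n$. It gives $\tau(S)\ge(1-\delta-o(1))nq$. Letting $\delta\to0$ proves ii).

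For i), the upper bound is (8) with $\theta=0$, combined with Lemma 1. The lower bound is ii) with $n=q^2$. ∎

**Example 1.** For $\theta=0$, the hard specifications have a simple description. Take all primes in $(q/\sqrt3,q]$. For each prime $p$ with $q/(A+1)<p\le q/2$, take also the largest multiple of $p$ not exceeding $q$. Pad to $q^2$ agents as in Lemma 3. The resulting lower bound on the excess has constant $1/(3\sqrt3)\approx0.192$ for $A=1$, about $0.239$ for $A=2$, and about $0.257$ for $A=3$. It tends to $C$ as $A\to\infty$.

We next ask how close the algorithm of [1] can come to this optimum. The bound $n+O(q^3)$ was obtained by ordering the clusters by size, and for $r=(1,2,\dots,q)$ that ordering does use about $q^3/3$ edges. A better ordering recovers the logarithm, but no ordering recovers the constant.

**Theorem 3.** *As $q\to\infty$, the maximum of $M(r)-n$ over all specifications with sizes at most $q$ is $(C'+o(1))\,q^3/\log q$, where*

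$$C'=1-\frac{\pi^2}{12}+\frac{\zeta(3)}6 .$$

*Proof.* Let $S$ be the set of sizes in $r$. Placing equal sizes consecutively gives $M(r)-n\le\kappa(S)$. If the sizes are distinct, then $M(r)-n\ge\kappa(S)-q^2$. It thus suffices to show that $\max_S\kappa(S)\sim C'Q$.

For $x\in I_a$, let $\bar x=\frac1a+\frac1{a+1}-x$ be its reflection in the midpoint of $I_a$. Direct integration and partial fractions give

$$\begin{aligned}\sum_{a\ge1}a\int_{I_a}x\bar x\,dx&=\sum_{a\ge1}\Big(\frac1{a(a+1)^2}+\frac1{6a^2(a+1)^3}\Big)\\&=2-\zeta(2)+\frac{3\zeta(2)+\zeta(3)-6}6=C'.\end{aligned} \tag{9}$$

*Lower bound.* Fix $A$ and let $S=\{ap:a\le A,\ p/q\in I_a\}$. We use a dual potential, as in transportation problems:

$$\psi(x)=\frac a2\Big(x^2-\frac{(x-\bar x)^2}2\Big)\qquad(x\in I_a).$$

We claim that

$$\psi(x)+\psi(y)\le\operatorname{lcm}(a,b)\,xy\qquad(x\in I_a,\ y\in I_b). \tag{10}$$

For $a=b$, this says that $2(x-y)^2\le(x-\bar x)^2+(y-\bar y)^2$. That holds because $2(x-y)=(x-\bar x)-(y-\bar y)$.

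For $a<b$, the ratio $t=x/y$ lies between $b/(a+1)$ and $(b+1)/a$. The convex function $at+b/t$ is less than $a+b+1\le2b$ at both endpoints. Hence

$$\psi(x)+\psi(y)\le\tfrac12(ax^2+by^2)\le bxy,$$

which proves (10).

For large $q$, the weight between distinct elements $ap,bp'$ of $S$ is $\operatorname{lcm}(a,b)pp'$. Sum (10) along a Hamiltonian path. Every element except the two endpoints is counted twice, and $\psi\le1/2$. By (1) and the symmetry $x\leftrightarrow\bar x$,

$$\kappa(S)\ge2q^2\sum_{ap\in S}\psi(p/q)-q^2=\Big(\sum_{a\le A}a\int_{I_a}x\bar x\,dx+o(1)\Big)Q.$$

Now let $A\to\infty$ and use (9).

*Upper bound.* Let $S\subseteq\{1,\dots,q\}$ be arbitrary, and fix integers $A$ and $N$. Arrange each block as a path. It has two *ends*, which sit at the same element if the block is a singleton.

Divide each $I_a$ with $a\le A$ into $2N$ equal bins. An end of a large block located at $bp$ has *class* $(J,b)$, where $J$ is the bin containing $p/q$. There are at most $2NA^2$ classes.

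We will pair ends that have the same multiplier $b$. If their bins have midpoints $x$ and $x'$, give the pair the *nominal cost* $bxx'q^2$. Its true weight is at most $(1+1/N)^2$ times this cost.

Consider two mirror bins $J,\bar J\subseteq I_a$, with midpoints $x,\bar x$. Each contains at most $U$ ends, for some $U=(2|J|+o(1))q/\log q$. Name the bins so that $J$ has $u$ ends with multiplier $a$ and $\bar J$ has at least $u$. Form $u$ pairs of such ends across the two bins. Pair the remaining ends within their own classes, leaving at most one unpaired end per class.

The remaining ends in $J$ have multiplier at most $a-1$. The nominal cost for these two bins, divided by $q^2$, is therefore at most

$$u\,ax\bar x+\frac{U-u}2\big((a-1)x^2+a\bar x^2\big)\le U\,ax\bar x .$$

The inequality holds because $a(x-\bar x)^2\le\frac1{a(a+1)^2}\le x^2$. Summing over all mirror pairs bounds the total nominal cost by $(R_{A,N}+o(1))Q$, where $R_{A,N}$ is the midpoint Riemann sum for $\sum_{a\le A}a\int_{I_a}x\bar x\,dx$.

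The pairs join the large blocks into paths and cycles. There are at most $2NA^2$ paths, since each contains an unpaired end. We reduce the number of cycles by patching, in the manner of Gilmore and Gomory [9]. If two different cycles contain ends of the same class, exchange the partners of those ends. This merges the cycles and preserves the nominal cost. When no exchange is possible, at most $2NA^2$ cycles remain.

Delete one pair from each cycle and concatenate all the resulting paths, at an extra cost of at most $4NA^2q^2$. Then append the blocks that are not large. By Proposition 1,

$$\kappa(S)\le\Big((1+1/N)^2R_{A,N}+\frac1A+o(1)\Big)Q,$$

uniformly in $S$. Letting $N\to\infty$ and then $A\to\infty$ completes the proof. ∎

**Remark 1.** For fixed $A$ and $N$, the ordering above is computed in time polynomial in $k$ and $q$. So for every $\varepsilon>0$ and all large $q$, the bound $n+(C'+\varepsilon)Q$ is attained without solving the traveling salesman problem mentioned in [1, Remark 2].

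We finish with a consequence for the closed loop. Take the agents used in the example of [1], namely $\dot x_v=-x_v+u_v+\alpha$ and $y_v=x_v$, with a common constant $\alpha$. A partition $V_1,\dots,V_k$ is *externally equitable* if, for all $i\ne j$, every vertex of $V_i$ meets the same number of edges between $V_i$ and $V_j$. Orbit partitions have this property.

Let $e_{\rm cl}(r)$ be the least number of edges in a weakly connected graph on which some identical controllers drive these agents to a steady state whose level sets have sizes $r_1,\dots,r_k$ and form an externally equitable partition.

**Corollary 1.** *For these agents, as $q\to\infty$, the maximum of $e_{\rm cl}(r)-n$ over all specifications with sizes at most $q$ lies between $(C-o(1))Q$ and $(C'+o(1))Q$.*

*Proof.* The counting argument of [1] applies to any externally equitable partition. The number of edges between $V_i$ and $V_j$ is divisible by both $r_i$ and $r_j$, and the quotient graph is connected. Hence $e_{\rm cl}(r)\ge m(r)$. By (3) and Lemma 1, $m(r)\ge e(r)-2q^2$, so Theorem 2 gives the lower bound.

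For the upper bound, use the graph of Theorem 1 with an optimal ordering $V_1\to\dots\to V_k$. On every edge $v\to w$, use the static controller $K(y_v-y_w-1)$ with $K>nk^2$. The closed loop is $\dot x=-\frac12\nabla L(x)$, where

$$L(x)=\sum_v(x_v-\alpha)^2+K\sum_{v\to w}(x_v-x_w-1)^2 .$$

It converges to the unique minimizer of $L$. By uniqueness, this minimizer takes a constant value $c_j$ on each orbit $V_j$.

Compare it with the vector equal to $\alpha-j$ on $V_j$. Edges inside a cluster contribute equally to both, so $K(c_j-c_{j+1}-1)^2\le nk^2$ for every $j<k$. Thus $c_1>\dots>c_k$, and the level sets are exactly the clusters. Hence $e_{\rm cl}(r)\le M(r)$, and Theorem 3 applies. ∎

**Remark 2.** Distinct orbits need not have distinct steady-state outputs. For $r=(1,3,5)$, the graph of Lemma 1 with the controllers above gives the same output to all eight non-root agents, since a directed cycle of agreeing agents contributes no net input. This is why Corollary 1 uses the path construction. We do not claim that $C$ is attained in closed loop.

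## IV. Conclusions

For orbit sizes at most $q$, the worst-case excess of edges over vertices is asymptotic to $Cq^3/\log q$. It reaches this level at about $(\pi^2/12-1/24)\,q^2/\log q$ agents. Below that threshold it is described by $\Phi$, provided $n/q\to\infty$. The path construction of [1] can attain the correct order, but its best worst-case constant is $C'\approx1.33\,C$. The exact closed-loop constant in Corollary 1 remains open.
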